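# A short proof of second-order sufficiency for the sparse control of singular Allen–Cahn systems with dynamic boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal control of a three-dimensional Allen–Cahn system with a dynamic boundary condition, $C^4$ potentials of logarithmic type, and initial data separated from the pure phases. The controls obey box constraints. The cost consists of tracking terms, a positive Tikhonov term, and an $L^1$ term. Sprekels and Tröltzsch proved that the cost grows quadratically in an $L^2$-neighborhood of a stationary control if the second variation of its smooth part is positive in all nonzero critical directions. We give a short direct proof. One energy estimate yields an expansion of the smooth part with cubic remainder, and one minimization over a weakly compact set yields the growth constant. No differentiability theory for the control-to-state operator and no argument by contradiction is needed. The $L^1$ term may be replaced by any convex continuous functional on $L^2$.

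**Key words:** Allen–Cahn equation, dynamic boundary condition, logarithmic potential, sparse control, critical cone, quadratic growth.

**AMS (MOS) Subject Classification:** 35K55, 49J52, 49K20.

## 1 Introduction

As in [15], we fix a bounded domain $\Omega\subset\mathbb R^3$ with smooth boundary $\Gamma$ and a time $T>0$, and we put $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. The symbols $\partial_{\mathbf n}$, $\nabla_\Gamma$, $\Delta_\Gamma$ stand for the outer normal derivative, the tangential gradient, and the Laplace–Beltrami operator. The state system is

$$\partial_t y-\Delta y+f'(y)=u\quad\text{in }Q,\tag{1.1}$$

$$\partial_t y_\Gamma-\Delta_\Gamma y_\Gamma+\partial_{\mathbf n}y+f_\Gamma'(y_\Gamma)=u_\Gamma,\qquad y_\Gamma=y_{|\Gamma}\quad\text{on }\Sigma,\tag{1.2}$$

$$y(0)=y_0\ \text{ in }\Omega,\qquad y_\Gamma(0)=y_{0_\Gamma}\ \text{ on }\Gamma.\tag{1.3}$$

It describes a phase transition in a container that interacts with a second one on the wall. The pure phases correspond to the values $\pm1$ of the order parameter, where the derivatives of the potentials $f$ and $f_\Gamma$ blow up. The model potential is
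$$c_1\big((1+r)\ln(1+r)+(1-r)\ln(1-r)\big)-c_2r^2,\qquad c_1,c_2>0.$$

The cost functional is $\mathcal J:=J+j$. Its smooth part is

$$\begin{aligned}J:={}&\frac{\beta_1}2\iint_Q|y-y_Q|^2+\frac{\beta_2}2\iint_\Sigma|y_\Gamma-y_\Sigma|^2+\frac{\beta_3}2\int_\Omega|y(T)-y_{\Omega,T}|^2\\&+\frac{\beta_4}2\int_\Gamma|y_\Gamma(T)-y_{\Gamma,T}|^2+\frac\nu2\iint_Q|u|^2+\frac{\nu_\Gamma}2\iint_\Sigma|u_\Gamma|^2,\end{aligned}\tag{1.4}$$

and sparsity is promoted by

$$j:=\alpha\iint_Q|u|+\alpha_\Gamma\iint_\Sigma|u_\Gamma|,\qquad\alpha,\alpha_\Gamma>0.\tag{1.5}$$

Given real numbers $\rho_{\min}\le\rho_{\max}$ and $\rho_{\Gamma,\min}\le\rho_{\Gamma,\max}$, the admissible set $\mathcal U_{\rm ad}$ consists of the measurable pairs $(u,u_\Gamma)$ with

$$\rho_{\min}\le u\le\rho_{\max}\ \text{ a.e. in }Q,\qquad\rho_{\Gamma,\min}\le u_\Gamma\le\rho_{\Gamma,\max}\ \text{ a.e. on }\Sigma.\tag{1.6}$$

This leads to the following problem.

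**(CP)** Minimize $\mathcal J$ over all $(u,u_\Gamma)\in\mathcal U_{\rm ad}$, where $(y,y_\Gamma)$ solves (1.1)–(1.3).

The well-posedness of the state system goes back to Calatroni and Colli [4], and the control problem with $j=0$ was analyzed by Colli and Sprekels [9]. The main theorem of Sprekels and Tröltzsch [15, Sect. 4.3] is a second-order sufficient condition for (CP). It is contained in Theorem 4.1 below. Their proof has three layers:

- the second-order differentiability of the control-to-state operator, obtained by a Moser iteration and the implicit function theorem, together with Lipschitz estimates for both derivatives from [9];
- convergence results for states, adjoint states, and derivatives of the cost along sequences of controls;
- an indirect argument in three steps, adapted from Casas, Ryll and Tröltzsch [6].

The indirect argument is also used in later work on sparse control [10, 11, 12]. It underlies the abstract theorems of [7, 8] as well. These take the second-order behavior of the objective as a hypothesis, which must then be verified for the equation at hand.

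The proof given here has two steps. In the first, we expand the cost at the reference control, using only the adjoint state of that control. A single energy estimate bounds the remainder by the cube of the $L^2$ distance. This replaces the first two layers. In the second step, we add a multiple of $1-\|v\|^2$ to the second variation. This does not change it on the unit sphere, makes it positive at the origin, and preserves its weak lower semicontinuity. The Weierstrass theorem on the unit ball then gives the growth constant, which replaces the third layer. The only results on the differential equations that we import are the existence and uniqueness statements needed to formulate the theorem. No result of [15] is used.

Several ingredients have a history. Expanding the cost by means of the reference adjoint state is a classical idea. Close relatives of our identity (3.9) appear in [1, proof of Thm. 3.1], [2, Prop. 3.5], and [16]. That an expansion at a single point suffices for quadratic growth is explicit in [8]. The alternative (4.7) is a form of coercivity on an enlarged critical cone. Such cones, and the distinction of two cases that goes with them, are due to Maurer and Zowe [13]; see [5] for $L^1$ costs. Splitting the second variation into a coercive and a weakly continuous part is standard in the theory of Legendre forms [3, Sect. 3.3.2]. Our contribution is the resulting short proof for (CP), including the derivation of (4.7) from the auxiliary function (4.6), for which we know no earlier source.

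Section 2 contains the assumptions and two elementary estimates. The expansion is derived in Section 3, and the sufficient condition is proved in Section 4.

We first introduce notation that treats bulk and surface together. A pair $(v,v_\Gamma)$ is regarded as one function, again called $v$, on $\overline\Omega=\Omega\cup\Gamma$. This set carries the sum of the volume and surface measures, so that $L^q(\overline\Omega)=L^q(\Omega)\times L^q(\Gamma)$. Likewise, we write $L^q:=L^q(Q\cup\Sigma)=L^q(Q)\times L^q(\Sigma)$, with norm $\|\cdot\|_q$. The norm and inner product of $L^2$ are denoted by $\|\cdot\|$ and $(\cdot,\cdot)$. Products and inequalities are understood pointwise almost everywhere. We set

$$\mathcal H:=L^2(\overline\Omega),\qquad\mathcal V:=\{v\in H^1(\Omega)\times H^1(\Gamma):v_\Gamma\text{ is the trace of the bulk component}\},$$

$$\mathcal W:=\mathcal V\cap\big(H^2(\Omega)\times H^2(\Gamma)\big),\qquad Av:=(-\Delta v,\,-\Delta_\Gamma v_\Gamma+\partial_{\mathbf n}v),$$

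$$a(v,w):=\int_\Omega\nabla v\cdot\nabla w+\int_\Gamma\nabla_\Gamma v_\Gamma\cdot\nabla_\Gamma w_\Gamma,\qquad\|v\|_{\mathcal V}^2:=a(v,v)+\|v\|_{\mathcal H}^2.$$

Green's formulas in $\Omega$ and on $\Gamma$ give

$$(Av,w)_{\mathcal H}=a(v,w)\qquad\text{for }v\in\mathcal W,\ w\in\mathcal V.\tag{1.7}$$

For functions of space and time, we use

$$\mathcal X:=H^1(0,T;\mathcal H)\cap C^0([0,T];\mathcal V),\qquad\mathcal Y:=\mathcal X\cap L^2(0,T;\mathcal W),\qquad\mathcal Z:=C^0([0,T];L^4(\overline\Omega)).$$

By the theorems of Sobolev and Rellich, $\mathcal V$ embeds continuously in $L^6(\overline\Omega)$ and compactly in $L^4(\overline\Omega)$. We also recall [14, Sect. 8, Cor. 4]: if $B_0\subset B\subset B_1$ are continuously embedded Banach spaces and the first embedding is compact, then bounded subsets of $L^\infty(0,T;B_0)\cap H^1(0,T;B_1)$ are relatively compact in $C^0([0,T];B)$. Hence

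$$\mathcal X\subset L^6\ \text{ continuously},\qquad\mathcal X\subset\mathcal Z\ \text{ compactly}.\tag{1.8}$$

The letter $C$ denotes positive constants, not always the same, that depend only on the data, on the number $R$ in (A3), and on the reference control $u^*$.

## 2 General assumptions and the state system

The following hypotheses are implied by those with the same labels in [15].

**(A1)** We have $f=f_1+f_2$ and $f_\Gamma=f_{\Gamma,1}+f_{\Gamma,2}$, with $f_2,f_{\Gamma,2}\in C^4[-1,1]$ and convex $f_1,f_{\Gamma,1}\in C^4(-1,1)$. Both $f_1'(r)$ and $f_{\Gamma,1}'(r)$ tend to $\pm\infty$ as $r\to\pm1$. There are $M_1\ge0$ and $M_2>0$ such that $|f_1'|\le M_1+M_2|f_{\Gamma,1}'|$ on $(-1,1)$.

**(A2)** The initial datum satisfies $y_0\in\mathcal V$ and $\|y_0\|_{L^\infty(\Omega)}<1$.

**(A3)** The number $R>0$ is so large that
$$\mathcal U_{\rm ad}\subset\mathcal U_R:=\{u\in L^\infty:\|u\|_{L^\infty(Q)}+\|u_\Gamma\|_{L^\infty(\Sigma)}<R\}.$$

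With $F^{(i)}(y):=(f^{(i)}(y),f_\Gamma^{(i)}(y_\Gamma))$, the state system reads

$$\partial_ty+Ay+F'(y)=u,\qquad y(0)=y_0.\tag{2.1}$$

We quote the following result from [9, Thms. 2.1(i) and 2.2(i)], which builds on [4]. The phase interval there is $(0,1)$, and an affine substitution turns it into $(-1,1)$.

**Theorem 2.1.** *Assume (A1) and (A2).*

(i) *For every $u\in L^2$, problem (2.1) has a unique solution $y=:\mathcal S(u)\in\mathcal Y$ with $|y|<1$ almost everywhere.*

(ii) *For all $c\in L^\infty$, $h\in L^2$, and $w_0\in\mathcal V$, there is a unique $w\in\mathcal Y$ with $\partial_tw+Aw+cw=h$ and $w(0)=w_0$.*

We need two estimates. Both are standard (compare [9, Lem. 2.3 and Thm. 2.2(ii)]), and we include their proofs.

**Lemma 2.2** (Separation). *Assume (A1)–(A3). Then there is some $s\in(0,1)$ such that $|\mathcal S(u)|\le s$ for all $u\in\mathcal U_R$.*

*Proof.* Choose $s\in(0,1)$ so close to $1$ that $|y_0|\le s$ in $\Omega$, and hence on $\Gamma$, and that $f'$ and $f_\Gamma'$ are at least $R$ on $[s,1)$ and at most $-R$ on $(-1,-s]$. Let $y=\mathcal S(u)$ and $w:=(y-s)^+$. Truncation commutes with the trace, so $w(t)\in\mathcal V$. Moreover, $w(0)=0$ and $a(y,w)=a(w,w)\ge0$. Testing (2.1) by $w$ gives
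$$\tfrac12\|w(t)\|_{\mathcal H}^2\le\int_0^t(u-F'(y),w)_{\mathcal H}\le0,$$
because $F'(y)\ge R\ge u$ wherever $w>0$. Thus $y\le s$. Testing by $-(-y-s)^+$ gives $y\ge-s$ in the same way. ∎

From now on, $K_1$ is a common bound for $|f^{(i)}|$ and $|f_\Gamma^{(i)}|$ on $[-s,s]$, for $i=2,3,4$.

**Lemma 2.3** (Energy estimate). *Let $h\in L^2$ and $w\in\mathcal Y$ satisfy $w(0)=0$ and $|\partial_tw+Aw|\le K_1|w|+|h|$. Then $\|w\|_{\mathcal X}\le C\|h\|$.*

*Proof.* By (1.7) and mollification in time, $\|w\|_{\mathcal V}^2$ is absolutely continuous with derivative $2(Aw+w,\partial_tw)_{\mathcal H}$. Young's inequality therefore yields, a.e. in $(0,T)$,
$$\begin{aligned}\|\partial_tw\|_{\mathcal H}^2+\frac12\frac d{dt}\|w\|_{\mathcal V}^2&=(\partial_tw+Aw+w,\partial_tw)_{\mathcal H}\\&\le\frac12\|\partial_tw\|_{\mathcal H}^2+(K_1+1)^2\|w\|_{\mathcal V}^2+\|h\|_{\mathcal H}^2.\end{aligned}$$
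The claim follows from Gronwall's lemma. ∎

## 3 Expansion of the reduced cost functional

The data of the cost functional are subject to the following conditions.

**(A4)** $\beta_1,\dots,\beta_4\ge0$ and $\nu,\nu_\Gamma>0$.

**(A5)** $y_d:=(y_Q,y_\Sigma)\in L^2$ and $y_T:=(y_{\Omega,T},y_{\Gamma,T})\in\mathcal V$.

**(A6)** $\beta_3=\beta_4$.

We regard $\beta:=(\beta_1,\beta_2)$, $\gamma:=(\beta_3,\beta_4)$, and $\kappa:=(\nu,\nu_\Gamma)$ as piecewise constant functions on $\overline\Omega$. With $y=\mathcal S(u)$, the smooth part of the reduced cost is
$$\widehat J(u):=\tfrac12\big(\beta(y-y_d),y-y_d\big)+\tfrac12\big(\gamma(y(T)-y_T),y(T)-y_T\big)_{\mathcal H}+\tfrac12(\kappa u,u).$$

Fix $u^*\in\mathcal U_R$ and put $y^*:=\mathcal S(u^*)$. For $v\in L^2$, let $Gv:=\xi\in\mathcal Y$ be the solution to the linearized system

$$\partial_t\xi+A\xi+F''(y^*)\xi=v,\qquad\xi(0)=0.\tag{3.1}$$

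It exists and is unique by Theorem 2.1(ii) and Lemma 2.2. By Lemma 2.3, the linear operator $G:L^2\to\mathcal X$ is bounded. By (1.8), it is compact as an operator into $\mathcal Z$.

The adjoint state $p^*\in\mathcal Y$ is the solution to

$$-\partial_tp^*+Ap^*+F''(y^*)p^*=\beta(y^*-y_d),\qquad p^*(T)=\gamma(y^*(T)-y_T).\tag{3.2}$$

Theorem 2.1(ii) applies after reversing time, since the terminal value lies in $\mathcal V$ by (A5) and (A6). Multiplying (3.1) by $p^*$, integrating by parts in time, and using (1.7), we find

$$(p^*,v)=\big(\beta(y^*-y_d),Gv\big)+\big(\gamma(y^*(T)-y_T),(Gv)(T)\big)_{\mathcal H}\qquad\forall\,v\in L^2.\tag{3.3}$$

For $w\in\mathcal Z$ and $v\in L^2$, we define the quadratic forms

$$b(w):=\big(\beta-p^*F'''(y^*),w^2\big)+\big(\gamma w(T),w(T)\big)_{\mathcal H},\qquad\mathcal B(v):=(\kappa v,v)+b(Gv).\tag{3.4}$$

Since $\beta-p^*F'''(y^*)\in L^2$, Hölder's inequality gives

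$$|b(w)-b(\tilde w)|\le C\,\|w-\tilde w\|_{\mathcal Z}\,\|w+\tilde w\|_{\mathcal Z}\qquad\forall\,w,\tilde w\in\mathcal Z.\tag{3.5}$$

Together with the compactness of $G$, this shows that, with some $K_2>0$,

$$v\mapsto b(Gv)\ \text{ is weakly sequentially continuous on }L^2,\qquad|\mathcal B(v)|\le K_2\|v\|^2.\tag{3.6}$$

**Theorem 3.1** (Expansion with cubic remainder). *Assume (A1)–(A6), and let $u^*\in\mathcal U_R$. Then there is some $K_3>0$ such that, for all $u\in\mathcal U_R$ and with $h:=u-u^*$,*

$$\Big|\widehat J(u)-\widehat J(u^*)-(p^*+\kappa u^*,h)-\tfrac12\mathcal B(h)\Big|\le K_3\|h\|^3.\tag{3.7}$$

*Proof.* Put
$$y:=\mathcal S(u),\qquad z:=y-y^*,\qquad e:=F'(y)-F'(y^*)-F''(y^*)z.$$
Both states take their values in $[-s,s]$, so Taylor's formula gives
$$|F'(y)-F'(y^*)|\le K_1|z|,\qquad|e|\le K_1z^2,\qquad\big|e-\tfrac12F'''(y^*)z^2\big|\le K_1|z|^3.$$
Subtracting the state equations, we obtain $z(0)=0$ and
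$$\partial_tz+Az=h-\big(F'(y)-F'(y^*)\big).$$
Thus Lemma 2.3 applies to $z$. The same equation also says that $z=G(h-e)$. Consequently,

$$\|z\|_{\mathcal X}\le C\|h\|,\qquad\|z-Gh\|_{\mathcal X}\le C\|e\|\le C\|z\|_4^2\le C\|h\|^2.\tag{3.8}$$

Now expand the squares in $\widehat J(u)$. By (3.3) with $v=h-e$, the terms that are linear in $z$ add up to $(p^*,h-e)$. Hence
$$\widehat J(u)-\widehat J(u^*)=(p^*,h-e)+(\kappa u^*,h)+\tfrac12(\kappa h,h)+\tfrac12(\beta z,z)+\tfrac12\big(\gamma z(T),z(T)\big)_{\mathcal H}.$$
By the definitions (3.4), this is the same as

$$\begin{aligned}&\widehat J(u)-\widehat J(u^*)-(p^*+\kappa u^*,h)-\tfrac12\mathcal B(h)\\&\qquad=\tfrac12\big(b(z)-b(Gh)\big)-\big(p^*,\,e-\tfrac12F'''(y^*)z^2\big).\end{aligned}\tag{3.9}$$

By (3.5) and (3.8), the first term on the right has modulus at most $C\|h\|^3$. The second has modulus at most $K_1\|p^*\|\,\|z\|_6^3$, which is bounded by $C\|h\|^3$ in view of (1.8) and (3.8). ∎

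**Remark 3.2.** In [15], the second-order condition is expressed through the Fréchet derivatives of $\widehat J$ in $L^\infty$, extended by continuity to directions in $L^2$. These are the forms that appear in (3.7):

$$D\widehat J(u^*)[v]=(p^*+\kappa u^*,v),\qquad D^2\widehat J(u^*)[v,v]=\mathcal B(v).\tag{3.10}$$

Indeed, for $v\in L^\infty$ and small $|\tau|$, we may take $u=u^*+\tau v$ in (3.7). The coefficients of a second-order expansion in $\tau$ are unique, which gives (3.10) for such $v$. The right-hand sides are continuous on $L^2$, so (3.10) holds for the extensions as well. This observation serves only to match our hypotheses with those of [15].

## 4 The optimal control problem

In this section, $j:L^2\to\mathbb R$ is any convex and continuous functional, for instance (1.5). The full reduced cost is $\widehat{\mathcal J}:=\widehat J+j$.

### 4.1 First-order conditions and the critical cone

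A control $u^*\in\mathcal U_{\rm ad}$ satisfies the *first-order conditions* if there is some $\lambda^*\in\partial j(u^*)\subset L^2$ such that

$$(p^*+\kappa u^*+\lambda^*,u-u^*)\ge0\qquad\forall\,u\in\mathcal U_{\rm ad}.\tag{4.1}$$

Let $u^*$ be such a control. By convexity, the directional derivative
$$j'(u^*,v):=\lim_{\tau\searrow0}\frac{j(u^*+\tau v)-j(u^*)}\tau$$
exists, is convex and positively homogeneous in $v$, and satisfies

$$(\lambda^*,v)\le j'(u^*,v)\le j(u^*+v)-j(u^*)\qquad\forall\,v\in L^2.\tag{4.2}$$

It is finite, convex, and bounded above near $v=0$, hence continuous. Therefore the first variation
$$\ell(v):=(p^*+\kappa u^*,v)+j'(u^*,v)$$
is convex, continuous, and positively homogeneous on $L^2$.

The *cone of feasible directions* $C(u^*)$ consists of all $v\in L^2$ such that, a.e. in $Q$ and on $\Sigma$, we have $v\ge0$ where $u^*$ attains its lower bound in (1.6) and $v\le0$ where it attains its upper bound. The *critical cone* is

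$$C_{u^*}:=\{v\in C(u^*):\ell(v)=0\}.\tag{4.3}$$

By (3.10), this is the critical cone of [15].

Finally, let $\mathcal T$ be the closure in $L^2$ of the convex cone $\{\tau(u-u^*):\tau\ge0,\ u\in\mathcal U_{\rm ad}\}$. For $u\in\mathcal U_{\rm ad}$, the difference $u-u^*$ belongs to the closed cone $C(u^*)$, and $\ell(u-u^*)\ge0$ by (4.1) and (4.2). Hence

$$\mathcal T\subset C(u^*),\qquad\ell\ge0\ \text{ on }\mathcal T.\tag{4.4}$$

### 4.2 Second-order sufficient optimality conditions

**Theorem 4.1** (Second-order sufficient condition). *Assume (A1)–(A6), and let $j:L^2\to\mathbb R$ be convex and continuous. Let $u^*\in\mathcal U_{\rm ad}$ satisfy the first-order conditions (4.1) and*

$$\mathcal B(v)>0\qquad\forall\,v\in C_{u^*}\setminus\{0\}.\tag{4.5}$$

*Then there are $\varepsilon>0$ and $\sigma>0$ such that*
$$\widehat{\mathcal J}(u)\ge\widehat{\mathcal J}(u^*)+\sigma\|u-u^*\|^2\qquad\text{for all }u\in\mathcal U_{\rm ad}\text{ with }\|u-u^*\|<\varepsilon.$$
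*In particular, $u^*$ is a strict local minimizer of (CP) in the sense of $L^2(Q)\times L^2(\Sigma)$.*

*Proof.* (i) *The growth constant.* Put $\kappa_0:=\min\{\nu,\nu_\Gamma\}>0$ and

$$\Psi(v):=\mathcal B(v)+\kappa_0\big(1-\|v\|^2\big)=\kappa_0+\big((\kappa-\kappa_0)v,v\big)+b(Gv).\tag{4.6}$$

The functionals $\ell$ and $v\mapsto((\kappa-\kappa_0)v,v)$ are convex and continuous. In view of (3.6), the function $\max\{\ell,\Psi\}$ is therefore weakly sequentially lower semicontinuous on $L^2$. It thus attains its minimum $\delta$ over the bounded, closed, and convex set $\{v\in\mathcal T:\|v\|\le1\}$, say at $\bar v$.

This minimum is positive. If $\bar v=0$, then $\Psi(\bar v)=\kappa_0>0$. If $\bar v\in C_{u^*}\setminus\{0\}$, then $\Psi(\bar v)\ge\mathcal B(\bar v)>0$ by (4.5). If $\bar v\notin C_{u^*}$, then $\ell(\bar v)>0$ by (4.4). Since $\Psi=\mathcal B$ on the unit sphere, we have shown that

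$$\ell(v)\ge\delta\quad\text{or}\quad\mathcal B(v)\ge\delta,\qquad\text{for every }v\in\mathcal T\text{ with }\|v\|=1.\tag{4.7}$$

(ii) *The growth estimate.* Set
$$\sigma:=\frac\delta4,\qquad\varepsilon:=\min\Big\{\frac{2\delta}{\delta+K_2},\ \frac\delta{4K_3}\Big\}.$$
Let $u\in\mathcal U_{\rm ad}$ with $0<r:=\|u-u^*\|<\varepsilon$. Then $v:=(u-u^*)/r$ is a unit vector in $\mathcal T$. From (3.7) and the second inequality in (4.2), we obtain
$$\frac{\widehat{\mathcal J}(u)-\widehat{\mathcal J}(u^*)}{r^2}\ \ge\ \Big(\frac{\ell(v)}r+\frac{\mathcal B(v)}2\Big)-K_3r.$$
If $\mathcal B(v)\ge\delta$, the bracket is at least $\delta/2$, because $\ell(v)\ge0$. Otherwise $\ell(v)\ge\delta$ by (4.7), and the bracket is at least $\delta/r-K_2/2\ge\delta/2$. As $K_3r\le\delta/4$, the right-hand side is at least $\sigma$ in both cases. ∎

By Remark 3.2, the theorem of [15, Sect. 4.3] is the special case of Theorem 4.1 in which $j$ is given by (1.5), $\rho_{\min}<0<\rho_{\max}$, and $\rho_{\Gamma,\min}<0<\rho_{\Gamma,\max}$.

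**Remark 4.2.**

1. The proofs use only two properties of the adjoint state, namely $p^*\in L^2$ and (3.3). The right-hand side of (3.3) is a bounded linear functional of $v\in L^2$ even if $\beta_3\ne\beta_4$ and merely $y_T\in\mathcal H$. If $p^*$ is defined as its Riesz representative, then Theorems 3.1 and 4.1 hold for such data, with the same proofs.

2. Theorem 4.1 also covers the functionals for directional sparsity in time from [15, Sect. 4.2]. Condition (4.5) ignores any curvature of $j$, however, and we do not claim that it is necessary for quadratic growth in that case.
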